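# An exact arithmetic condition on O-regular exponents in the cyclic algorithm for multiple-set split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Chang, Cho and Kim proposed a cyclic algorithm for the multiple-set split feasibility problem with $N$ pairs of total asymptotically strict pseudocontractions in Hilbert spaces. Its $n$th step uses $n$th powers. We show that their convergence theorem fails for every $N\ge2$, and ask which powers can be used instead. The answer depends on two invariants of the exponents given to the $i$th pair: their eventual greatest common divisor $g_i$, and the generator $D_i\ge0$ of the group of integers that are bounded combinations of consecutive exponents.

Suppose that these exponent sequences are O-regular, that is, vary by a bounded factor on dyadic ranges. Then the residuals tend to zero for all admissible problems and step sizes if and only if every $D_i=1$. For odd mappings, weak convergence to a solution always holds if and only if every $D_i\ne0$ and $g_i=1$. The same criterion holds without oddness when, for each pair, the greatest common divisor of some fixed number of consecutive exponents is eventually constant. The counterexamples use orthogonal operators and two step sizes. For $N=1$, triangular numbers give weak convergence and vanishing residuals, squares guarantee only the former, and primes guarantee neither.

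**AMS Subject Classification:** 47J25; 47H09; 11J71.

**Keywords:** multiple-set split feasibility problem, total asymptotically strict pseudocontraction, cyclic algorithm, asymptotic regularity, Bézout identity

## 1. Introduction and preliminaries

In what follows, $H$, $H_1$ and $H_2$ are real Hilbert spaces, and $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

A mapping $V:H\to H$ is *uniformly $L$-Lipschitzian* if all its powers are $L$-Lipschitzian; we take $L\ge1$. It is *odd* if $V(-x)=-Vx$ for all $x$. It is *semi-compact* if every bounded sequence with $y_k-Vy_k\to0$ has a strongly convergent subsequence.

**Definition 1.1** [1] Let $\kappa\in[0,1)$, let $\{\mu_m\}$ and $\{\xi_m\}$ be nonnegative null sequences, and let $\phi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\phi(0)=0$. We call $V$ a *$(\kappa,\{\mu_m\},\{\xi_m\},\phi)$-total asymptotically strict pseudocontraction* if, for all $x,y\in H$ and $m\ge1$,
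$$\|V^mx-V^my\|^2\le\|x-y\|^2+\kappa\|z\|^2+\mu_m\phi(\|x-y\|)+\xi_m,$$
where $z=(x-V^mx)-(y-V^my)$. Equivalently,
$$2\langle z,x-y\rangle\ge(1-\kappa)\|z\|^2-\mu_m\phi(\|x-y\|)-\xi_m.\tag{1.1}$$

This class contains the asymptotically nonexpansive mappings of Goebel and Kirk [2] and the asymptotically strict pseudocontractions studied by Kim and Xu [3]. Since the definition is informative mainly for large $m$, algorithms for such mappings follow Schu [4] and use high powers.

The split feasibility problem is due to Censor and Elfving [5], and its multiple-set form to Censor et al. [6]. Censor and Segal [7] and Moudafi [8] treated versions with fixed point sets. Let $A:H_1\to H_2$ be bounded and linear, and let $S_i:H_1\to H_1$ and $T_i:H_2\to H_2$ for $1\le i\le N$. For positive integers $d_i$, put
$$\Gamma(d_1,\dots,d_N)=\{x:\ S_i^{d_i}x=x,\ T_i^{d_i}Ax=Ax\ \text{ for all } i\}.$$
The problem is to find a point of $\Gamma=\Gamma(1,\dots,1)$. Let $[n]\in\{1,\dots,N\}$ be the residue of $n$ modulo $N$. Given positive integers $m_n$ and a point $x_1\in H_1$, consider
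$$u_n=x_n+\gamma A^*(T_{[n]}^{m_n}-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS_{[n]}^{m_n}u_n.\tag{1.2}$$
Its *residuals* are $\|x_n-S_ix_n\|$ and $\|Ax_n-T_iAx_n\|$.

Yang et al. [1, Theorem 2.1] assert weak convergence to a point of $\Gamma$ when $m_n=n$. That assertion is incorrect.

**Example 1.2** Let $N\ge2$, $H_1=H_2=\mathbb R^2$, $A=I$ and $m_n=n$. Let $S_N$ be the rotation through $2\pi/N$, and let all other mappings be the identity. Then $\Gamma=\{0\}$, but $x_n=x_1$ for every $n$.

The gap is in step (3) of the proof in [1], where an estimate for $S_{j-1}$ is used for $S_j$. The familiar choice $m_n=\lceil n/N\rceil$, used for example by Sun [9], avoids it. We ask which property of the exponents actually decides convergence.

**Definition 1.3** Let $a=\{a_k\}$ be a sequence of positive integers. An integer $d$ is a *combination of size $R$ at $k$* if
$$d=\sum_{j=0}^Rc_ja_{k+j}\qquad\text{with } c_j\in\mathbb Z,\ |c_j|\le R.$$
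The integers that, for some $R$, are combinations of size $R$ at all large $k$ form a subgroup of $\mathbb Z$. The coefficients may depend on $k$. We denote the nonnegative generator of this subgroup by $D(a)$, and put
$$g(a)=\lim_{k\to\infty}\gcd(a_k,a_{k+1},\dots)\in\mathbb N\cup\{\infty\}.$$
We call $a$ *stable* if $\gcd(a_k,\dots,a_{k+R})$ is eventually constant for some $R$; the constant is then $g(a)$. We call $a$ *O-regular* if there is $K$ with $K^{-1}a_k\le a_l\le Ka_k$ whenever $k\le l\le2k$.

If $D(a)\ne0$, then $g(a)$ divides $D(a)$. If $D(a)=1$, then $a$ is stable. The *$i$th row* of $\{m_n\}$ is the sequence $m_i,m_{i+N},m_{i+2N},\dots$, and we write $D_i$ and $g_i$ for its invariants.

For O-regular, stable rows with all $g_i=1$, our results give three cases.

- If all $D_i=1$, the iterates converge weakly to a solution and the residuals are square summable.
- If all $D_i\neq0$ and some $D_i\ge2$, weak convergence persists, but the residuals need not tend to zero.
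- If some $D_i=0$, weak convergence can fail, even for linear problems.

Thus coprimality of the exponents does not suffice. The construction also concerns the algorithm without powers. For one linear nonexpansive operator, Mann iteration converges strongly with a constant step in $(0,1)$ [10], and with steps varying in a compact subinterval [11,12]. We show that the latter statement fails for (1.2) with $N=1$ and $m_n\equiv1$.

We need four lemmas. The first is standard.

**Lemma 1.4** If nonnegative sequences satisfy $s_{n+1}\le(1+\delta_n)s_n-t_n+\delta_n$ and $\sum\delta_n<\infty$, then $\lim s_n$ exists and $\sum t_n<\infty$.

**Lemma 1.5** Let $V$ be uniformly $L$-Lipschitzian, and let $d=\sum_jc_ja_j>0$ be a finite sum with $c_j\in\mathbb Z$ and $a_j\in\mathbb N$. Then
$$\|x-V^dx\|\le L\sum_j|c_j|\,\|x-V^{a_j}x\|.$$

*Proof* Pass from $0$ to $d$ by adding the positive terms one $a_j$ at a time, and then subtracting the others. All partial sums are nonnegative. At each move use $\|V^tx-V^{t+a_j}x\|\le L\|x-V^{a_j}x\|$. ∎

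**Lemma 1.6** (cf. [1, Proposition 1.7]) Let $V$ be uniformly Lipschitzian and as in Definition 1.1, and let $d\ge1$. If $y_k\rightharpoonup w$ and $y_k-V^dy_k\to0$, then $V^dw=w$.

*Proof* For each multiple $m$ of $d$, Lemma 1.5 gives $y_k-V^my_k\to0$. Hence (1.1) yields
$$(1-\kappa)\|w-V^mw\|^2\le\mu_m\sup_k\phi(\|y_k-w\|)+\xi_m.$$
So $V^{jd}w\to w$ as $j\to\infty$, and continuity gives $V^dw=w$. ∎

The last lemma uses the classical cosine-product proof of Kronecker's theorem. A *window* is a finite interval of positive integers. For a window $W$ and $\varepsilon>0$, put
$$E(W,\varepsilon)=\{\omega\in\mathbb R:\ |e^{\mathrm ia_n\omega}-1|<\varepsilon\ \text{ for all } n\in W\}.$$
This is an open, $2\pi$-periodic neighborhood of $0$.

**Lemma 1.7** Fix $\Lambda\in\mathbb N$ and $\varepsilon>0$.

(i) If $D(a)\ne1$, there are arbitrarily late windows $W$ of length $\Lambda$ such that $E(W,\varepsilon)$ contains a point with $\cos\omega\le1/2$.

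(ii) If $D(a)=0$ and finitely many nonempty open intervals are given, there are arbitrarily late windows $W$ of length $\Lambda$ such that $E(W,\varepsilon)$ meets all of them.

*Proof* For an integer $r\ge\Lambda$ and $W=\{k,\dots,k+\Lambda-1\}$, let $\nu_{r,k}$ be the probability measure on $\mathbb R/2\pi\mathbb Z$ with density proportional to
$$\prod_{n\in W}\cos^{2r}(a_n\omega/2).$$
Each factor has nonnegative Fourier coefficients and constant term $4^{-r}\binom{2r}r\ge1/(2r+1)$. So the product has mean at least $(2r+1)^{-\Lambda}$. We may assume $\varepsilon<1$. Outside $E(W,\varepsilon)$, the product is at most $(1-\varepsilon^2/4)^r$. Therefore
$$\nu_{r,k}(E(W,\varepsilon))\to1\quad\text{as } r\to\infty,\ \text{uniformly in } k.\tag{1.3}$$
Moreover, every frequency of the product is a combination of size $r$ at $k$.

In case (i), for each $r$ there are arbitrarily large $k$ at which $1$ is not such a combination. For these $k$ we have $\int\cos\omega\,d\nu_{r,k}=0$. Together with (1.3), this proves (i).

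In case (ii), choose $k_r\ge r$ at which $r!$ is not a combination of size $r\cdot r!$. Then no $d$ with $1\le|d|\le r$ is a combination of size $r$ at $k_r$. Hence $\nu_{r,k_r}$ converges weakly to normalized Lebesgue measure, and (1.3) proves (ii). ∎

## 2. Multiple-set split feasibility problem with general exponents

Fix $N$ and $\{m_n\}$. The spaces, operators, starting point and step sizes in (1.2) are called *admissible data* if they satisfy the following conditions.

1. $\Gamma\ne\emptyset$.
2. All $S_i$ and $T_i$ are uniformly $L$-Lipschitzian total asymptotically strict pseudocontractions, with constants $\beta$ and $\kappa$ respectively and with common $\{\mu_m\}$, $\{\xi_m\}$, $\phi$. Moreover, $\phi(t)\le M(1+t^2)$ for some $M$.
3. The numbers $\varepsilon_n=\mu_{m_n}+\xi_{m_n}$ are summable.
4. $\gamma>0$, $\gamma\|A\|^2<1-\kappa$, and $\delta\le\alpha_n\le1-\beta-\delta$ for some $\delta>0$.

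For $m_n=n$ these are the hypotheses of [1], with two adjustments. The mappings are defined on the whole spaces, so that (1.2) makes sense. Also, $\alpha_n$ stays away from $1-\beta$, which is needed to obtain (2.11) of [1]. Below, $K$ denotes a constant that may change from line to line.

We begin with convergence, for which no growth condition on the exponents is required.

**Theorem 2.1** Let the data be admissible, and let $D_i\ne0$ for every $i$.

(I) For every $i$,
$$\sum_n\left(\|x_n-S_i^{D_i}x_n\|^2+\|Ax_n-T_i^{D_i}Ax_n\|^2\right)<\infty.$$

(II) If all rows are stable, or if all mappings are odd, then $\{x_n\}$ converges weakly to a point of $\Gamma(g_1,\dots,g_N)$.

(III) If all $D_i=1$, then $\{x_n\}$ converges weakly to a point of $\Gamma$. If in addition some $S_j$ is semi-compact, the convergence is strong.

**The proof of conclusion (I).**

(1) We start with the usual descent estimate, as in [1]. Put
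$$F_n=\{p:\ S_{[n]}^{m_n}p=p,\ T_{[n]}^{m_n}Ap=Ap\},$$
$$r_n'=\|Ax_n-T_{[n]}^{m_n}Ax_n\|,\qquad r_n''=\|u_n-S_{[n]}^{m_n}u_n\|,\qquad r_n=r_n'+r_n''.$$
For $p\in F_n$, expanding squares and using (1.1) gives
$$\|u_n-p\|^2\le(1+K\varepsilon_n)\|x_n-p\|^2-\gamma(1-\kappa-\gamma\|A\|^2)(r_n')^2+K\varepsilon_n,$$
$$\|x_{n+1}-p\|^2\le(1+K\varepsilon_n)\|u_n-p\|^2-\alpha_n(1-\beta-\alpha_n)(r_n'')^2+K\varepsilon_n.$$
Hence, with $K$ and $c>0$ independent of $n$ and $p$,
$$\|x_{n+1}-p\|^2\le(1+K\varepsilon_n)\|x_n-p\|^2-cr_n^2+K\varepsilon_n\qquad(p\in F_n).\tag{2.1}$$
By Lemma 1.4, $\lim\|x_n-p\|$ exists whenever $p\in F_n$ for all large $n$. Taking $p\in\Gamma$ shows that $\{x_n\}$ is bounded and $\sum r_n^2<\infty$. Also, by (1.2),
$$\|u_n-x_n\|+\|x_{n+1}-x_n\|\le Kr_n.\tag{2.2}$$

(2) Fix $i$. There is $R$ such that, for all large $n$, the number $D_i$ is an integer combination, with coefficients bounded by $R$, of those $m_t$ with $[t]=i$ and $n\le t\le n+(R+1)N$. For these $t$,
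$$\|x_n-S_i^{m_t}x_n\|\le r_t+(1+L)\|x_n-u_t\|,$$
$$\|Ax_n-T_i^{m_t}Ax_n\|\le r_t+(1+L)\|A\|\,\|x_n-x_t\|.$$
Lemma 1.5 and (2.2) now give
$$\|x_n-S_i^{D_i}x_n\|+\|Ax_n-T_i^{D_i}Ax_n\|\le K\sum_{t=n}^{n+(R+1)N}r_t.$$
The right side is square summable.

**The proof of conclusion (II).**

(1) By (I) and Lemma 1.6, every weak cluster point $w$ lies in $\Gamma(D_1,\dots,D_N)$. Call $([n],\,m_n\bmod D_{[n]})$ the *label* of $n$. There are finitely many labels, and the vectors $S_{[n]}^{m_n}w$ and $T_{[n]}^{m_n}Aw$ depend on $n$ only through its label. We claim that
$$t_k\to\infty\ \text{ and }\ x_{t_k}\rightharpoonup w\quad\Longrightarrow\quad w\in F_{t_k}\ \text{ for all large } k.\tag{2.3}$$
It suffices to consider indices $t_k$ with a common label. Then $z=w-S_{[t_k]}^{m_{t_k}}w$ is independent of $k$. Apply (1.1) to $u_{t_k}$ and $w$, with exponent $m_{t_k}$. Since $r_{t_k}\to0$, $\varepsilon_{t_k}\to0$ and $u_{t_k}\rightharpoonup w$, we obtain $(1-\beta)\|z\|^2\le0$. The same argument applies to $Ax_{t_k}$ and $Aw$. This proves (2.3).

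(2) Suppose that the rows are stable, and let $x_{t_k}\rightharpoonup w$ with $t_k\to\infty$. By (2.2), $x_{t_k+j}\rightharpoonup w$ for each fixed $j$. Thus (2.3) gives $w\in F_n$ throughout arbitrarily long and late windows. A point fixed by several powers of a mapping is fixed by the power whose exponent is their greatest common divisor. Stability therefore gives $w\in\Gamma(g_1,\dots,g_N)$.

This set lies in $F_n$ for all large $n$, so $\lim\|x_n-w\|$ exists for every weak cluster point $w$. For two such points, $\langle x_n,w-w'\rangle$ consequently converges, which forces $w=w'$.

(3) Suppose instead that the mappings are odd. Then $0\in\Gamma$, so $\|x_n\|$ converges, and $F_n=-F_n$. Let $s_k\le t_k$ and $s_k\to\infty$. If $v\in F_n$ throughout all the intervals $[s_k,t_k)$, then summing (2.1) with $p=v$ and with $p=-v$ gives
$$\langle x_{t_k}-x_{s_k},v\rangle\to0.\tag{2.4}$$

Following Amemiya and Ando [13], we prove by induction on $h$ that $x_{t_k}-x_{s_k}\rightharpoonup0$ whenever each $[s_k,t_k)$ carries at most $h$ labels. The case $h=0$ is trivial. For the inductive step, we may pass to subsequences such that all the intervals carry the same set of labels, $x_{s_k}\rightharpoonup w$ and $x_{t_k}\rightharpoonup w'$.

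Fix one of these labels, and let $s_k'$ and $t_k'$ be its first and last occurrences in $[s_k,t_k)$. The intervals $[s_k,s_k')$ and $[t_k'+1,t_k)$ carry fewer labels. The induction hypothesis and (2.2) give $x_{s_k'}\rightharpoonup w$ and $x_{t_k'}\rightharpoonup w'$. By (2.3), both $w$ and $w'$ lie in $F_n$ whenever $n$ has this label. As the label was arbitrary, (2.4) applies to $v=w$ and to $v=w'$. It gives $w=w'$, completing the induction.

Taking $h$ to be the total number of labels shows that $\{x_n\}$ has only one weak cluster point. By (2.3) this point lies in all late $F_n$, and hence in $\Gamma(g_1,\dots,g_N)$.

**The proof of conclusion (III).**

The rows are stable and all $g_i=1$, so $x_n\rightharpoonup x^*\in\Gamma$ by (II). If $S_j$ is semi-compact, then by (I) a subsequence converges strongly, necessarily to $x^*$. Since $\lim\|x_n-x^*\|$ exists, it is zero. ∎

We turn to the converse. The idea of passing a unit vector along an orthonormal sequence with summable losses comes from work on products of projections; see Kopecká and Paszkiewicz [14]. There the order of the operators steers the vector. Here the order and exponents are prescribed, and the step sizes must bring the vector to specified places at specified times.

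**Theorem 2.2** Suppose that the $i$th row is O-regular, and let $0<\alpha'<\alpha''<1/2$. Each of the following occurs for some admissible data with $\gamma=1$ and $\alpha_n\in\{\alpha',\alpha''\}$, in which all $S_l$ and $T_l$ are orthogonal linear operators.

(I) The sequence $\{x_n\}$ does not converge strongly.

(II) Provided $D_i\ne1$, we have $\limsup_n\|Ax_n-T_iAx_n\|>0$.

(III) Provided $D_i=0$, the sequence $\{x_n\}$ does not converge weakly.

We take the mappings of all other pairs to be the identity, so that their steps do nothing. We may thus assume $N=1$, and we write $a_n$, $S$, $T$ for the exponents and mappings.

**The proof of conclusion (I).**

(1) *We divide time into blocks.* Call successive windows $W_1,W_2,\dots$ *sparse* if their lengths satisfy $\Lambda_k\ge4^k$, and the gap between $W_k$ and $W_{k+1}$ has length $G_k\ge3\max(\Lambda_k,\Lambda_{k+1})$. Fix any sparse windows.

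Fill the $k$th gap from the left with intervals of lengths $\Lambda_k,2\Lambda_k,4\Lambda_k,\dots$, for as long as their total length is at most $G_k/3$. Do the same from the right, starting with $\Lambda_{k+1}$. Make the remainder a single interval. The last interval placed on either side has length in $(G_k/12,G_k/3]$, and the remainder has length in $[G_k/3,G_k]$.

Together with the windows, these intervals form consecutive blocks $I_1,I_2,\dots$. Their lengths $\ell_j$ satisfy
$$\tfrac1{12}\le\ell_{j+1}/\ell_j\le12,\qquad\sum_j1/\ell_j<\infty.\tag{2.5}$$
In particular, $\max I_{j+1}\le13\max I_j$. Put
$$v_j=\frac{\pi}{2\sum_{n\in I_j}a_n}.$$
O-regularity and (2.5) give
$$a_nv_l\le K/\ell_j\qquad(n\in I_j,\ |l-j|\le2).\tag{2.6}$$

(2) *We prescribe a path.* Let $H_1$ have an orthonormal basis consisting of a vector $w$ and vectors $e_j,f_j,f_j',w_j,w_j'$ for $j\ge1$. Write $J(p,q)x=\langle x,p\rangle q-\langle x,q\rangle p$, and define the skew-adjoint operators
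$$X_j=2J(e_j,f_j)+2J(f_j',e_{j+1}),\qquad Y_j=\sqrt6\,J(f_j-f_j',w_j).$$
Consider the curve of unit vectors
$$\begin{aligned}\eta_j(\theta)={}&\cos^4\theta\;e_j+2\cos^3\theta\sin\theta\;f_j+\sqrt6\cos^2\theta\sin^2\theta\;w_j\\&+2\cos\theta\sin^3\theta\;f_j'+\sin^4\theta\;e_{j+1}.\end{aligned}$$
It comes from the fourth symmetric power of a plane rotation, and also appears in perfect state transfer [15]. Direct calculation gives
$$\eta_j'=(X_j+Y_j)\eta_j,\qquad\eta_j(0)=e_j,\qquad\eta_j(\pi/2)=e_{j+1}.$$
For $n\in I_j$, put $\theta_n=v_j\sum_{t\in I_j,\,t<n}a_t$ and $y_n=\eta_j(\theta_n)$. Then $y_{n+1}=\eta_j(\theta_n+a_nv_j)$, including at the last index of the block. Taylor's formula and (2.6) give
$$y_{n+1}=y_n+a_nv_j(X_j+Y_j)y_n+O(\ell_j^{-2}).\tag{2.7}$$
All $O$-terms refer to the norm and are uniform in $n$ and $j$.

(3) *We define the data.* Let $\tau_j=\alpha'$ for odd $j$ and $\tau_j=\alpha''$ for even $j$. Set $\alpha_n=\tau_j$ on $I_j$, and $\alpha_n=\alpha'$ before $I_1$. Put
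$$b_j=\frac{v_j}{\tau_j-\tau_{j+1}},\qquad h_j=-\tau_{j+1}b_j.$$
These numbers are $O(v_j)$, and
$$h_j+\tau_jb_j=v_j,\qquad h_l+\tau_jb_l=0\quad(l=j\pm1).\tag{2.8}$$
The operator $B=\sum_jb_jX_j$ is bounded and skew-adjoint, since its even and odd terms each form a bounded orthogonal direct sum. Let $S=e^B$.

To define $A$ and $T$, we use a list of planes $Z_\iota\subset H_1$. Each has an ordered orthonormal basis $(p_\iota,q_\iota)$, a weight $c_\iota>0$ and an angle $\omega_\iota$. Let $P_\iota$ be the orthogonal projection onto $Z_\iota$, let $J_\iota=J(p_\iota,q_\iota)$, and put
$$H_2=\bigoplus_\iota Z_\iota,\qquad Ax=(\sqrt{c_\iota}\,P_\iota x)_\iota,\qquad T=\bigoplus_\iota e^{\omega_\iota J_\iota}|_{Z_\iota}.$$
Then (1.2) reads $x_{n+1}=Q_nU_nx_n$, where
$$U_n=I+\sum_\iota c_\iota(e^{a_n\omega_\iota J_\iota}-I),\qquad Q_n=(1-\alpha_n)I+\alpha_ne^{a_nB}.$$

For each $j$, the list contains three planes, all of weight $1/16$:

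- $(e_j,f_j)$, with angle $32h_j$;
- $(f_j',e_{j+1})$, with angle $32h_j$;
- $((f_j-f_j')/\sqrt2,\ w_j)$, with angle $16\sqrt{12}\,v_j$.

The sum of $c_\iota\omega_\iota J_\iota$ over these three planes is $h_jX_j+v_jY_j$. Planes of the same type are mutually orthogonal, so $\|A\|^2\le3/16$. We shall use only the bound $\|A\|^2\le1/4$.

The data are admissible with $\beta=\kappa=0$, $\mu_m=\xi_m=0$ and $0\in\Gamma$. Both $U_n$ and $Q_n$ have norm at most one, by the estimates preceding (2.1). Both are invertible, because $\|U_n-I\|\le1/2$ and $\|Q_n-I\|\le2\alpha''<1$.

(4) *The path nearly solves the recursion.* For a bounded skew-adjoint operator $C$ and real $t$,
$$\|(e^{tC}-I)x\|\le|t|\,\|Cx\|,\qquad\|(e^{tC}-I-tC)x\|\le\tfrac12t^2\|C^2x\|.\tag{2.9}$$
Let $n\in I_j$. Only planes with indices $j-1,j,j+1$ can fail to be orthogonal to $y_n$, and $Y_ly_n=0$ for $l\ne j$. By (2.6) and (2.9),
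$$U_ny_n=y_n+a_nz_n+O(\ell_j^{-2}),\qquad z_n=\sum_{|l-j|\le1}h_lX_ly_n+v_jY_jy_n.\tag{2.10}$$
The vectors $B^2y_n$ and $Bz_n$ involve only coefficients with $|l-j|\le2$. Hence
$$a_n^2\big(\|B^2y_n\|+\|Bz_n\|\big)=O(\ell_j^{-2}).$$
Applying $Q_n$ to (2.10) and using (2.9), we obtain
$$Q_nU_ny_n=y_n+a_n(z_n+\tau_jBy_n)+O(\ell_j^{-2}).$$
By (2.8), the contributions of the two neighboring blocks cancel:
$$z_n+\tau_jBy_n=v_j(X_j+Y_j)y_n.$$
Comparing with (2.7), we see that $\|y_{n+1}-Q_nU_ny_n\|=O(\ell_j^{-2})$ for $n\in I_j$. Thus (2.5) gives
$$\sum_n\|y_{n+1}-Q_nU_ny_n\|<\infty.\tag{2.11}$$

(5) *An exact trajectory follows the path.* Choose $n_0\ge\min I_1$ such that the tail of (2.11) from $n_0$ is at most $1/10$. By invertibility, we can choose $x_1$ so that $x_{n_0}=y_{n_0}$. Since $\|Q_nU_n\|\le1$,
$$\|x_n-y_n\|\le1/10\qquad(n\ge n_0).\tag{2.12}$$
At the first index of $I_j$ we have $y_n=e_j$. Therefore $\{x_n\}$ does not converge strongly.

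We record another consequence. Within $I_j$, the angle $\theta_n$ crosses $[0,\pi/2]$ in steps of size $O(1/\ell_j)$, and $\langle\eta_j(\pi/4),w_j\rangle=\sqrt6/4>3/5$. Hence
$$\max_{n\in I_j}\langle x_n,w_j\rangle\ge1/2\qquad\text{for all large } j.\tag{2.13}$$

**The proof of conclusion (II).**

By Lemma 1.7(i), choose sparse windows $W_k$ and angles
$$\omega_k\in E(W_k,2^{-k}/\Lambda_k)\quad\text{with}\quad\cos\omega_k\le1/2.$$
Carry out the preceding construction, and write $W_k=I_{j(k)}$. For each $k$, add to the list the plane $(w_{j(k)},w_{j(k)}')$, with weight $1/16$ and angle $\omega_k$. The new planes are mutually orthogonal, so $\|A\|^2\le1/4$.

The $k$th new plane is orthogonal to $y_n$ unless $n\in W_k$. On $W_k$ it changes $U_ny_n$ by at most $2^{-k}/\Lambda_k$ per step. Thus (2.11) remains true, and step (5) again supplies a trajectory satisfying (2.12) and (2.13).

Since $|e^{\mathrm i\omega_k}-1|\ge1$, the component in the $k$th new plane gives
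$$\|Ax_n-TAx_n\|\ge\tfrac14|\langle x_n,w_{j(k)}\rangle|.$$
By (2.13), this residual is at least $1/8$ infinitely often.

**The proof of conclusion (III).**

(1) We shall route the path through the direction $w$ in every window. For this we need angles that act as required in one window and are almost inactive in all the others. For windows $W_k$ of lengths $\Lambda_k$, write
$$\sigma_k=\sum_{n\in W_k}a_n,\qquad c_k=\frac{2^{-k}}{16},\qquad\bar\omega_k=\frac{\sqrt{12}\,\pi}{2c_k\sigma_k},\qquad E_k=E(W_k,2^{-k}/\Lambda_k).$$
We claim that sparse windows and angles $\omega_k$ can be chosen so that
$$|\omega_k-\bar\omega_k|\le2^{-k}/\sigma_k,\qquad\omega_l\in E_k\quad(l\ne k).\tag{2.14}$$

Suppose that $W_1,\dots,W_{k-1}$ have been chosen, together with nondegenerate compact intervals $\Omega_1,\dots,\Omega_{k-1}$ of permitted angles. Wherever $W_k$ is placed, $0<\bar\omega_k\le100\cdot2^k/\Lambda_k$. Choose $\Lambda_k\ge4^k$ so large that this bound forces $\bar\omega_k\in E_1\cap\dots\cap E_{k-1}$.

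By Lemma 1.7(ii), we can place $W_k$ late enough for sparseness, and so that $E_k$ meets the interior of every $\Omega_l$ with $l<k$. Shrink each such $\Omega_l$ to a nondegenerate compact interval inside $E_k$. Let $\Omega_k$ be a nondegenerate compact interval centered at $\bar\omega_k$, of radius at most $2^{-k}/\sigma_k$, and contained in all the earlier $E_l$.

For each $k$, the successive versions of $\Omega_k$ are nested compact intervals. Any choice of $\omega_k$ in their intersection satisfies (2.14).

(2) Carry out the construction for (I) with these windows, writing $W_k=I_{j(k)}$, and make two changes. Replace every $w_{j(k)}$ by $w$. Give the third plane of block $j(k)$ the weight $c_k$ and the angle $\omega_k$. Since $\sum c_k=1/16$, we still have $\|A\|^2\le1/4$. The operator $B$ is unchanged, and (2.7) still holds.

Outside the windows, $y_n$ is orthogonal to all the changed planes, so (2.10) is unaffected. Let $n\in W_k$. Since $c_k\bar\omega_k=\sqrt{12}\,v_{j(k)}$, formula (2.10) holds with the same expression for $z_n$ and an additional error of at most
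$$\tfrac12c_k(a_n\bar\omega_k)^2+c_ka_n|\omega_k-\bar\omega_k|+\sum_{l\ne k}c_l\,|e^{\mathrm ia_n\omega_l}-1|.$$
By (2.6) and (2.14), the sum of these errors over $W_k$ is at most
$$K2^k/\Lambda_k+2^{-k}+2^{-k}=O(2^{-k}).$$
Hence (2.11) holds, and step (5) again gives a trajectory satisfying (2.12) and (2.13).

Every late window now contains an index with $\langle x_n,w\rangle\ge1/2$. At its first index, $|\langle x_n,w\rangle|\le1/10$. So $\{x_n\}$ does not converge weakly. ∎

The two theorems combine to give the main result.

**Theorem 2.3** Suppose that all rows of $\{m_n\}$ are O-regular.

(I) The residuals tend to zero for all admissible data if and only if $D_i=1$ for every $i$. In that case they are square summable.

(II) The iterates converge weakly to a point of $\Gamma$ for all admissible data with odd mappings if and only if $D_i\ne0$ and $g_i=1$ for every $i$. The same holds with "linear" in place of "odd".

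(III) If the rows are also stable, the condition in (II) is necessary and sufficient for weak convergence to a point of $\Gamma$ for all admissible data.

*Proof* After Theorems 2.1 and 2.2, only the necessity of $g_i=1$ remains. If $g_i\ne1$, some prime $p$ divides all late terms of the $i$th row. On $\mathbb R^2$, let $S_i$ be the rotation through $2\pi/p$, and let $A$ and the other mappings be the identity. Take $\alpha_n=\gamma=1/4$ and $x_1\ne0$. Every step is invertible and all late steps are the identity. So $x_n$ is eventually a nonzero constant, whereas $\Gamma=\{0\}$. ∎

**Corollary 2.4**

(i) Let $m_n=P(n)$, where $P$ is a polynomial of degree $d\ge1$ with leading coefficient $b$, taking positive integer values for $n\geq1$. Then $D_i=d!\,b\,N^d$. For all admissible data, $\{x_n\}$ converges weakly to a point of $\Gamma(g_1,\dots,g_N)$. The residuals tend to zero for all admissible data exactly when $N=1$ and $d!\,b=1$.

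(ii) Let $m_n$ be the $n$th prime, or let $m_n=\lfloor n^c\rfloor$ with $c>0$ not an integer. Then, for every $N$, there are admissible linear data for which $\{x_n\}$ does not converge weakly.

*Proof* All these rows are O-regular; for the primes this follows from Chebyshev's estimates.

(i) Each row is an integer-valued polynomial $p$ of degree $d$. With $\Delta$ the forward difference, $\Delta^dp=d!\,b\,N^d$, and this is a combination of fixed size at every index.

Conversely, suppose that an integer $r$ is a combination of fixed size at all large indices. One coefficient vector occurs infinitely often, so $\sum_jc_j(I+\Delta)^jp=r$ identically. Expand the left side as $\sum_sq_s\Delta^sp$ with integers $q_s$. Comparing degrees gives $q_0=\dots=q_{d-1}=0$, so $r=q_d\Delta^dp$. This proves the formula for $D_i$.

Every value of $p$ at an integer is an integer combination of any $d+1$ consecutive values, so the row is stable. Since $d!\,b=\Delta^dP$ is a positive integer, Theorems 2.1 and 2.3 give the remaining assertions.

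(ii) Both sequences have the following property: for all coprime positive integers $r,q$, they contain arbitrarily long runs of terms congruent to $r$ modulo $q$. For the primes this is Shiu's theorem [16].

For $f(t)=t^c$, put $d=\lfloor c\rfloor$. The vectors $(f^{(s)}(n)/(s!\,q))_{0\le s\le d}$ are uniformly distributed modulo one. This follows from Weyl's criterion, because each nontrivial integer combination of the coordinates is a sum of powers whose leading exponent is positive and not an integer. Such a sequence is uniformly distributed by the Fejér–van der Corput theorem [17, Chapter 1, Section 3].

Hence there are arbitrarily large $n$ for which this vector is as close as we wish to $((r+\frac12)/q,0,\dots,0)$ modulo one. Since $f^{(d+1)}(t)\to0$, Taylor's formula gives $\lfloor f(n+j)\rfloor\equiv r\pmod q$ on any prescribed finite range of $j$.

Each row inherits these runs. Suppose that $D_i>0$ is a combination of size $R$ at all large indices. Choose $r>D_i$ and a prime $q>r(R(R+1)+1)$. A late run gives $D_i\equiv r\sum_jc_j\pmod q$. The two sides differ by less than $q$, so they are equal. This contradicts $0<D_i<r$. Thus $D_i=0$, and Theorem 2.2(III) applies. ∎

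**Remark 2.5** For $m_n=n$, Corollary 2.4 gives the correct form of the weak convergence assertion in [1]: the limit exists and belongs to
$$\Gamma(\gcd(1,N),\dots,\gcd(N,N)).$$
For $N\ge2$, the residuals of the $i$th pair can fail to vanish even when $\gcd(i,N)=1$. For $m_n=\lceil n/N\rceil$, all $D_i$ equal one, and Theorem 2.1(III) restores both conclusions of [1]. For $N=1$, the triangular numbers have $D_1=1$, while the squares have $D_1=2$ and $g_1=1$.

**Remark 2.6** The interaction of two mappings matters in Theorem 2.2. Suppose that $N=1$, $T_1=I$, $S_1$ is orthogonal and the steps are admissible. The spectral theorem then gives strong convergence to a fixed point whenever $\sum_n|\lambda^{m_n}-1|^2=\infty$ for every unimodular $\lambda\ne1$. The exponents $\lfloor\sqrt n\rfloor$ pass this test, yet they permit weak divergence in the split problem. Likewise, Theorem 2.2(I) with $m_n\equiv1$ shows that the strong convergence theorems of [11,12] do not extend to (1.2).

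**Remark 2.7** Theorem 2.2 uses O-regularity and two step sizes. We do not claim its conclusions for other exponent sequences or for constant steps. We also leave undecided weak convergence for mappings that are not odd when all $D_i\ne0$ and $g_i=1$ but some row is not stable. That case is related to unrestricted products of nonlinear mappings [18].
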